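# A Sharp Limit on Intelligence under the First Premise

Claude

*Autonomous unpublished manuscript*

## Abstract

Wolpert's theory of collectives links an agent's private utility to its behavior through a "first premise": if the distribution of every pairwise difference of utility values shifts in favor of some ranking of the moves, then so does the agent's choice. The theory shows that the premise can be satisfied by a rule that knows the exact expected utilities. We determine how far that existence result can be improved, for an agent with $m\ge3$ moves that obeys the premise for all finitely supported utility distributions.

A perturbation of arbitrarily small probability, though possibly of large size, makes any such agent do essentially no better than a *duel*, which picks two moves blindly and compares only those. Consequently the best expected intelligence that can be guaranteed on nearly noiseless problems tends to $2(m+1)/(3m)$ as the probability of noise tends to zero. Without the premise it tends to 1. We also prove that a learner using a bounded number of samples obeys the premise if and only if it is a duel. Finally, we give a weaker premise that sample-based Boltzmann learners do obey.

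## Introduction

A collective is a system of agents, each pursuing a private utility, together with a world utility that rates their joint behavior. Wolpert [6] measures an agent's success by its *intelligence*, the percentile of its move among the available moves in the actual context. His case for the Aristocrat and Wonderful Life utilities [6, 7] is that they raise expected intelligence.

That case rests on the *first premise*, which is proposed as a conservative assumption that any reasonable learner should meet. Thm. 4 of [6] shows that it is consistent, by exhibiting the Boltzmann distribution over the exact expected utilities. The later corollaries assume a learner with the property established there.

Exact expectations are unavailable to an agent that learns from samples. They can also be overturned by contexts so rare that intelligence ignores them. So it is natural to ask whether Thm. 4 has a better witness, one that obeys the premise and finds the best move whenever the best move is obvious. We show that it has none, and we find the exact limit.

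Several earlier ideas are relevant. Yellott [8] observed that pairwise comparisons cannot distinguish a noise distribution from its mirror image, although choices among three alternatives can. That symmetry is our starting point. Gibbard [3] proved that strategy-proof random voting rules are mixtures of one-voter rules and two-alternative rules. Our duels resemble the latter, and our Lemma 4 borrows his idea that exchanging two adjacent alternatives cannot affect a third. The use of rare, large outliers goes back to Bahadur and Savage [1]. Mu, Pomatto, Strack and Tamuz [5] classify the statistics that are stochastically monotone and additive, and so describe the natural substitutes for the expectation. None of these results gives our bound, since our rules need not be ordinal, additive, continuous, or based on a score for each move.

Section 1 sets up the problem. Section 2 states the bound, the classification, and a version for bounded utilities. Section 3 weakens the premise. The proofs are in the appendices.

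## 1 Rules and the First Premise

### (i) Problems and intelligence

Fix an agent with moves $1,\dots,m$, where $m\ge3$. Given the agent's worldview, its uncertainty about the context induces a distribution of private utility values for each move. A **problem** is a list $X=(X_1,\dots,X_m)$ of finitely supported distributions on $\mathbb R$. We write these as independent random variables, and sums of problems are independent sums. A vector $x\in\mathbb R^m$ is a **noiseless** problem.

A **rule** $H$ assigns to each problem a probability vector $H(X)$ over the moves. We write $H_S=\sum_{i\in S}H_i$.

If a context gives the moves the utilities $z\in\mathbb R^m$, the **intelligence** of move $i$ is
$$N_i(z)=\tfrac1m\,\#\{j:z_j\le z_i\},$$
as in App. A of [6]. The **expected intelligence** is $I(H,X)=\sum_iH_i(X)\,E\,N_i(X)$. Our bounds on $I$ hold for every joint distribution of the $X_i$ that one might use in this expectation.

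An **$\varepsilon$-perturbation** is a problem $\eta$ with $P(\eta_i\ne0)\le\varepsilon$ for every $i$. A problem is **$\varepsilon$-clear** if it equals $x+\eta$, where $x$ has distinct entries and $\eta$ is an $\varepsilon$-perturbation. The moves are then ranked by $x$ with probability at least $1-m\varepsilon$, so
$$|I(H,x+\eta)-\langle H(x+\eta),N(x)\rangle|\le m\varepsilon. \tag{1}$$

### (ii) The first premise

The **ambiguity** of moves $i$ and $j$ is the distribution function of $X_i-X_j$. Let $\ge_{st}$ denote first-order stochastic dominance. Given a linear order $\succ$ of the moves, write $X\sqsupseteq Y$ if
$$X_i-X_j\ \ge_{st}\ Y_i-Y_j\qquad\text{whenever } i\succ j.$$
Write $X\sqsupset Y$ if, in addition, the two distributions differ for every such pair. A rule obeys the **first premise** if, for every order and all problems $X,Y$,
$$X\sqsupset Y\quad\Longrightarrow\quad H_S(X)\ge H_S(Y)\ \text{ for every top segment } S \text{ of the order}. \tag{2}$$

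This is the property in Thm. 4 of [6], which quantifies over arbitrary utility functions. For a fixed worldview with an atomless distribution of contexts, every problem arises from some utility function.

For $U\in\mathbb R^m$ we have
$$\langle H,U\rangle=\min U+\int_{\min U}^{\infty}H_{\{i:\,U_i>u\}}\,du. \tag{3}$$
So the conclusion of (2) implies $\langle H(X),U\rangle\ge\langle H(Y),U\rangle$ whenever the order sorts $U$ from largest to smallest.

### (iii) Example: reflected noise

The **greedy** rule draws one value for each move and takes the largest. Let $\xi_1,\xi_2,\xi_3$ be independent, each equal to 3 with probability $1/3$ and to 0 otherwise. Put
$$Y=(2,\,1,\,0)-\xi,\qquad X=(2.2,\,1.1,\,0)+\xi.$$
Since $\xi_i-\xi_j$ is symmetric, $X\sqsupset Y$ for the order $1\succ2\succ3$. Yet the greedy rule picks move 3 with probability $2/27$ in $Y$ and $4/27$ in $X$. It therefore violates the premise. Our question is how much intelligence must be given up to remove all such violations.

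### (iv) Duels

A **duel** is a rule of the form
$$H_i(X)=\sum_{j\ne i}\lambda_{ij}\,D_{ij}(X_i-X_j).$$
Here $\lambda$ is a fixed probability distribution on unordered pairs of moves. Each $D_{ij}$ is a $[0,1]$-valued function of a distribution, nondecreasing in $\ge_{st}$, and $D_{ij}(W)+D_{ji}(-W)=1$.

Every duel obeys the first premise, because only the pairs with exactly one member in $S$ affect $H_S$.

A duel chooses its two candidates before looking at the problem. When there are no ties, the better of two distinct, uniformly chosen moves has expected intelligence
$$c_m=\frac{2(m+1)}{3m}.$$
For large $m$ this is about $2/3$, while blind guessing gives about $1/2$.

## 2 The Duel Bound

### (i) Arbitrary rules

Our main theorem places no restriction on what the agent knows about the problem or on what it can compute.

**Theorem 1** *Let $H$ obey the first premise. There is a probability distribution $\lambda$ on pairs of moves with the following property. For every problem $X$, every $U\in\mathbb R^m$ and every $\varepsilon>0$, some $\varepsilon$-perturbation $\eta$ satisfies*
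$$\langle H(X+\eta),U\rangle\ \le\ \sum_{i<j}\lambda_{ij}\max(U_i,U_j)+\varepsilon .$$

The proof first averages $H$ over rare outliers, which makes it Lipschitz. It then studies the probability that passes from move 2 to move 1 when 1 overtakes 2. By repeatedly reflecting a small amount of noise, we carry a third move from far above these two to far below them without changing that probability. So the agent must be as responsive to a contest for second place as to a contest for first place, and this forces the bound.

**Corollary 1** *For every $\varepsilon>0$,*
$$c_m-(m+2)\varepsilon\ \le\ \sup_H\ \inf_X\ I(H,X)\ \le\ c_m,$$
*where $H$ ranges over the rules obeying the first premise and $X$ over the $\varepsilon$-clear problems.*

At $\varepsilon=0$ the value is 1, attained by choosing the move with the largest expected utility. Thus any positive probability of noise, however small, costs at least $1-c_m$. The premise is responsible for this loss, since the greedy rule has $I\ge1-2m\varepsilon$ on every $\varepsilon$-clear problem.

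The corollary concerns intelligence. An agent that knows the exact expectations can still maximize expected utility while obeying the premise.

App. G of [6] offers an alternative ambiguity, in which both moves are evaluated in the same context. The two ambiguities agree when the utilities of different moves are independent. So the upper bound applies to that version of the premise as well.

### (ii) Learners that sample

A **sampling learner** draws independent values from the $X_i$, adaptively and with its own randomization, and then chooses a move. It must halt with probability 1 on every problem, but the number of draws need not be bounded. A rule is **symmetric** if it commutes with relabelings of the moves.

For sampling learners the bound holds without any perturbation.

**Corollary 2** *If a sampling learner obeys the first premise, then there is a distribution $\lambda$ on pairs such that*
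$$\langle H(X),U\rangle\le\sum_{i<j}\lambda_{ij}\max(U_i,U_j)\qquad\text{for all } X \text{ and } U.$$
*If the learner is also symmetric, then $\lambda$ can be taken uniform. In that case, on every problem, each move has probability at most $2/m$, and the expected intelligence with respect to any utility without ties is at most $c_m$.*

No choice of private utility lifts such a symmetric learner above $c_m$, not even one that removes all noise.

With a bounded number of draws we can identify the rules exactly. A rule has **budget** $k$ if $H(X)=E\,F(z)$ for some function $F$ with values in the probability vectors. Here $z$ is an $m\times k$ array of independent entries whose $i$th row is drawn from $X_i$.

**Theorem 2** *A rule with a finite budget obeys the first premise if and only if it is a duel.*

### (iii) Bounded utilities

The perturbations in Thm. 1 may be large. Equivalently, the utilities may be bounded and the gaps between moves small. The bound also survives sufficiently small violations of the premise.

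**Corollary 3** *For every $m\ge3$ and $\varepsilon>0$ there is $\gamma>0$ with the following property. Let $H$ be defined on the problems with values in $[0,1]$, and let it satisfy (2) there up to an additive error $\gamma$. Then $I(H,x+\eta)\le c_m+\varepsilon$ for some $\varepsilon$-clear problem $x+\eta$ with values in $[0,1]$, where $x$ is a permutation of $(\frac12+\gamma,\dots,\frac12+m\gamma)$.*

If such a rule makes at most $n$ draws in total, it encounters the perturbation with probability at most $n\varepsilon$. Its expected intelligence on the noiseless problem $x$ is then at most $c_m+(n+m+1)\varepsilon$. So under the premise, no fixed number of draws beats $c_m$ by a fixed margin at all gap sizes.

On a known bounded range, more draws do help. Dughmi, Hartline, Kleinberg and Niazadeh [2, Thm. 3.4] sample exactly from $H_i\propto e^{\beta EX_i}$, for values in $[0,1]$ and large $\beta$, using $O(\beta^4m^2\log(\beta m))$ draws in expectation. Coroll. 2 therefore needs its hypothesis that the premise holds on all problems. We do not obtain an explicit value of $\gamma$ in Coroll. 3.

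## 3 A Weaker Premise

The relation $X\sqsupset Y$ allows a different coupling for each pair of moves. Say that a rule obeys the **joint premise** if (2) holds whenever there is also a single coupling of the vectors $X$ and $Y$ such that, almost surely,
$$X_i-X_j\ge Y_i-Y_j\qquad\text{for all } i\succ j. \tag{4}$$

**Theorem 3** *Fix $k\ge1$ and $0<\beta\le\infty$. Average $k$ draws for each move to get $\bar X_i$, and choose $i$ with probability proportional to $e^{\beta\bar X_i}$. For $\beta=\infty$, choose a maximizer uniformly. This rule obeys the joint premise.*

The greedy rule is the case $k=1$, $\beta=\infty$. So the joint premise permits expected intelligence $1-2m\varepsilon$ on all $\varepsilon$-clear problems.

The first premise enters the argument for the Aristocrat and Wonderful Life utilities through Coroll. 4 of [6]. Under the hypotheses of that corollary, and after its rescaling, the two problems being compared are $Y$ and $Y+h$. The vector $h$ is constant and favors the desired order, so (4) holds. That corollary therefore needs only the joint premise, and it applies to the learners of Thm. 3. We make no such claim for the other uses of the first premise in [6].

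## A Proof of the Duel Bound

### (i) Closed rules

A **partial rule** assigns to each problem on a finite set of moves a nonnegative vector whose sum is a constant, at most 1. It is **closed** if (2) holds with $\sqsupseteq$ in place of $\sqsupset$.

Let $d$ be the Kolmogorov distance, the supremum distance between distribution functions. A partial rule is **$L$-Lipschitz** if changing one $X_i$ by at most $\delta$ in $d$ changes each output coordinate by at most $L\delta$.

**Lemma 1** *Let $K$ be a closed partial rule.*

*a) Raising $X_i$ stochastically cannot raise $K_j$ for any $j\ne i$, and cannot lower $K_i$.*

*b) Adding the same constant to every $X_i$ leaves $K$ unchanged. If the $\xi_i$ are independent and identically distributed, then $K(X+\xi)=K(X-\xi)$.*

**Proof:** For (a), use an order with $i$ first and $j$ last. In each case of (b) the two problems have the same ambiguities, so $\sqsupseteq$ holds in both directions for every order. **QED.**

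We will also use the following observation.

**(C)** *A real function of a problem that is nonincreasing in every $X_i$, and is unchanged by common shifts, is constant.*

Indeed, a large common shift of any problem dominates any other problem coordinatewise. The same argument applies to functions of noiseless problems.

### (ii) Smoothing

**Lemma 2** *Let $H$ obey the first premise, and let $0<\varepsilon<1$. There is a closed, $(4/\varepsilon)$-Lipschitz rule $K$ such that for all $X$ and $U$ there are a problem $X'$ and an $\varepsilon$-perturbation $\eta$ with*
$$\langle H(X+\eta),U\rangle\le\langle K(X'),U\rangle+\varepsilon.$$

**Proof:** Define $H'(X)=\int_{[0,1]^m}H(X+s)\,ds$.

To see that the integral exists, take an order with $i$ first. The function $s\mapsto H_i(X+s)$ is nondecreasing along every vector of the open cone
$$C=\{v:v_a>v_b\text{ whenever }a\succ b\}.$$
In a basis chosen from $C$ it is coordinatewise monotone, and hence Lebesgue measurable.

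Suppose $X\sqsupseteq Y$ for some order, and let $v$ lie in that order's cone. Then $X+s+\delta v\sqsupset Y+s$ for all $\delta>0$, so $H'_S(X+\delta v)\ge H'_S(Y)$ for top segments $S$. The left side differs from $H'_S(X)$ by at most $\delta\|v\|_1$. Letting $\delta\to0$ shows that $H'$ is closed.

For a positive integer $M$, let $\theta=(u_i,l_i,a_i,b_i)_{i\le m}$ be uniform on the box $([0,\varepsilon/2]^2\times[M,2M]^2)^m$. Let $\eta^\theta_i$ equal $a_i$ with probability $u_i$, equal $-b_i$ with probability $l_i$, and equal 0 otherwise. Set
$$K^M(X)=E_\theta\,H'(X+\eta^\theta).$$
By Lemma 1(a), the integrand is monotone in each parameter, and so is measurable. Adding independent noise preserves $\ge_{st}$, so $K^M$ is closed. Let $K$ be the pointwise limit of the $K^M$ along a nonprincipal ultrafilter. It is a closed rule.

To prove the Lipschitz bound, let $X$ and $Y$ differ only at move $i$, with $d(X_i,Y_i)\le\delta$ and all values in $[-R,R]$. Take $M>2R$. Obtain $\theta'$ from $\theta$ by the change
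$$(u_i,l_i,a_i,b_i)\mapsto(u_i+\delta,\ l_i-\delta,\ a_i+2R,\ b_i-2R).$$
If both parameters lie in the box, then $X_i+\eta_i^{\theta'}\ge_{st}Y_i+\eta_i^\theta$. We check this on three ranges.

- Below $-R$, the first variable has less mass, and all of it lies weakly above the second variable's mass in that range.
- Above $R$, the first variable has more mass, and all of it lies weakly above the second variable's mass in that range.
- On $[-R,R]$, the distribution functions satisfy
$$l_i-\delta+(1-u_i-l_i)F_{X_i}\le l_i+(1-u_i-l_i)F_{Y_i}.$$

The translation $\theta\mapsto\theta'$ moves at most a fraction $\tau=4\delta/\varepsilon+4R/M$ of the box outside itself. Lemma 1(a) gives $K^M_j(X)\le K^M_j(Y)+\tau$ for $j\ne i$, and $K^M_i(X)\ge K^M_i(Y)-\tau$. Exchanging $X$ and $Y$ and passing to the limit shows that $K$ is $(4/\varepsilon)$-Lipschitz.

Finally, order the moves so that $U$ is sorted from largest to smallest. Choose $v$ with $v_i-v_j>1$ whenever $i\succ j$, and put $X'=X+v$. For every $\eta$ and every $s\in[0,1]^m$ we have $X'+\eta+s\sqsupset X+\eta$. Hence, by (3),
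$$\langle H(X+\eta),U\rangle\le\langle H'(X'+\eta),U\rangle.$$
By the definition of $K$, the right side is at most $\langle K(X'),U\rangle+\varepsilon$ for some $M$ and some $\eta=\eta^\theta$. **QED.**

### (iii) Removing a move

Let $Z(p,y,s)$ equal $y$ with probability $p$ and $-s$ otherwise. Let $K$ be a closed partial rule on at least three moves. For a problem $X$ on the moves other than $j$, give move $j$ the distribution $Z$ and define
$$K^{j,p}(X)=\lim_{y\to\infty}\ \lim_{s\to\infty}K\bigl(X,Z(p,y,s)\bigr).$$
The limits exist by Lemma 1(a).

**Lemma 3** *Coordinate $j$ of $K^{j,p}$ is constant. The other coordinates form a closed partial rule, which is $L$-Lipschitz if $K$ is.*

**Proof:** Shifting $X$ by a common constant $c$ has the same effect as replacing $(y,s)$ by $(y-c,s+c)$. So $K^{j,p}$ is unchanged by common shifts. By Lemma 1(a) and (C), its $j$th coordinate is constant.

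Suppose $X\sqsupseteq Y$, and extend the order by putting $j$ last. For large $c$ we have $(X+c,Z)\sqsupseteq(Y,Z)$ for every $Z$. Passing to the limit proves closedness. The Lipschitz bound also passes to the limit. **QED.**

### (iv) Three moves

Fix real numbers $x$ and $x'$. For a vector-valued function $B$ of two real variables, define its **response** to be
$$[B]=B_1(x,0)-B_1(x',0).$$

**Lemma 4** *Let $K$ be a closed, $L$-Lipschitz partial rule on the moves $1,2,3$. Then $[K^{3,1}]=[K^{3,0}]$.*

**Proof:** Fix $p\in[0,1]$, $q\in(0,1)$ and a positive integer $r$. Take positive variables $t_1,\dots,t_{3r}$. For $i=1,2,3$, let $\xi_i$ put mass $1-q$ at 0 and mass $q/r$ at each of $t_i,t_{i+3},\dots,t_{i+3(r-1)}$. When $t_1<\dots<t_{3r}$ the atoms interlace, so $d(\xi_i,\xi_j)\le q/r$.

Define
$$A^\pm(x_1,x_2)=\lim_{y}\,\lim_{t_1}\cdots\lim_{t_{3r}}\,\lim_{s}\ K\bigl(x_1\pm\xi_1,\ x_2\pm\xi_2,\ Z(p,y,s)\pm\xi_3\bigr).$$
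Every variable tends to $+\infty$, and the rightmost limit is taken first. Each variable belongs to one move and shifts that move's distribution monotonically. By Lemma 1(a), each coordinate of $K$ is monotone in each variable. So the limits exist in this order and in every other order.

*Step 1: reflection.* In the displayed order, the $t_a$ are eventually increasing in $a$. Replacing $\xi_2$ and $\xi_3$ by independent copies of $\xi_1$ then changes each coordinate of $K$ by at most $2Lq/r$. After that replacement the two signs give the same output, by Lemma 1(b). Hence
$$\bigl|[A^+]-[A^-]\bigr|\le8Lq/r. \tag{5}$$

*Step 2: exchanging limits.* For any order of the limits, $A^\pm$ is unchanged by a common shift of $(x_1,x_2)$, since $y$ and $s$ absorb the shift. By (C), $A_3^\pm$ is constant. Therefore
$$[A^\pm]=A^\pm_1(x,0)-A^\pm_1(x',0)=A^\pm_2(x',0)-A^\pm_2(x,0),$$
and either of the first two coordinates determines the response.

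Consider two consecutive limits, one belonging to move 3 and the other to move 1 or 2. The first variable pushes $K_1$ and $K_2$ in the same direction. The second pushes them in opposite directions. So one of $K_1,K_2$ is monotone in the same direction in both variables, and it remains so after the inner limits are taken. For that coordinate the two limits are both suprema or both infima, so they commute. Exchanging them therefore preserves the response.

By repeated exchanges we may take all the limits belonging to move 3 first. Their relative order is unchanged, as is the relative order of the other limits.

*Step 3: evaluating the limits of move 3.* Hold the distributions $X=(X_1,X_2)$ of the first two moves fixed. Let $t_*$ and $t^*$ be the least and greatest of $t_3,t_6,\dots,t_{3r}$.

For the plus sign,
$$Z(p,y,s)\ \le_{st}\ Z(p,y,s)+\xi_3\ \le_{st}\ Z(p,\,y+t^*,\,s-t^*).$$
Write $B(y)=\lim_sK(X,Z(p,y,s))$. After $s\to\infty$, each coordinate lies between those of $B(y)$ and $B(y+t^*)$. It therefore lies between those of $B(y)$ and $K^{3,p}(X)$. The remaining limits of move 3 thus give $K^{3,p}(X)$.

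For the minus sign, put $p'=p(1-q)$. For $y>0$ and large $s$,
$$Z(p',\,y,\,s+t^*)\ \le_{st}\ Z(p,y,s)-\xi_3\ \le_{st}\ Z(p',\,y,\,t_*-y).$$
Send $s$ and then the $t_a$ of move 3 to infinity, with $y$ fixed. Both bounds give $\lim_sK(X,Z(p',y,s))$. The limit in $y$ then gives $K^{3,p'}(X)$.

Let $\varphi^\pm(p)$ be the response of $\lim K^{3,p}(x_1\pm\xi_1,x_2\pm\xi_2)$, the limit being over the variables of moves 1 and 2 in their original order. We have shown that
$$[A^+]=\varphi^+(p),\qquad [A^-]=\varphi^-(p(1-q)). \tag{6}$$

*Step 4: iteration.* By Lemma 3, $K^{3,p}$ gives a closed $L$-Lipschitz partial rule on two moves. Applying the argument of Step 1 to it yields $|\varphi^+(p)-\varphi^-(p)|\le4Lq/r$ for every $p$. Together with (5) and (6), this gives
$$|\varphi^+(p)-\varphi^+(p(1-q))|\le12Lq/r. \tag{7}$$
The Lipschitz property also gives
$$\bigl|\varphi^+(p)-[K^{3,p}]\bigr|\le4Lq,\qquad \bigl|[K^{3,p}]-[K^{3,0}]\bigr|\le2Lp.$$
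Apply (7) $n$ times, starting from $p=1$. We obtain
$$\bigl|[K^{3,1}]-[K^{3,0}]\bigr|\le8Lq+2L(1-q)^n+12nLq/r.$$
Let $r\to\infty$, then $n\to\infty$, and then $q\to0$. **QED.**

### (v) Completing the proof

**Proof of Thm. 1:** Fix $\varepsilon\in(0,1)$ and take $K$ from Lemma 2. Define
$$f(S)=\sup_XK_S(X),\qquad \partial_if(A)=f(A\cup\{i\})-f(A)\quad(i\notin A).$$

Suppose $X$ has values in $[-R,R]$, and $z$ is a noiseless problem whose entries in $S$ exceed its other entries by at least $2R$. Lemma 1 gives $K_S(X)\le K_S(z)\le f(S)$. So $K_S(z)\to f(S)$ as the gap between $S$ and its complement grows, uniformly in the other features of $z$. It follows that
$$K_i(z)\to\partial_if(A) \tag{8}$$
as $z_j-z_i\to+\infty$ for $j\in A$ and $z_j-z_i\to-\infty$ for all other $j\ne i$. In particular $\partial_if(A)\ge0$. By Lemma 1(a), it is nonincreasing in $A$.

Choose any three moves, call them $1,2,3$, and choose a set $A$ of other moves. Use Lemma 3 to remove the moves in $A$ with $p=1$, and the remaining moves outside $\{1,2,3\}$ with $p=0$. Apply Lemma 4 to the result, and let $x\to+\infty$ and $x'\to-\infty$. By (8),
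$$\partial_1f(A\cup\{3\})-\partial_1f(A\cup\{2,3\})=\partial_1f(A)-\partial_1f(A\cup\{2\}).$$
Thus every third difference of $f$ vanishes. Since $f(\emptyset)=0$, we can write
$$f(S)=\sum_{i\in S}\alpha_i-\sum_{\{i,j\}\subseteq S}w_{ij}.$$

Here $w_{ij}=\partial_if(\emptyset)-\partial_if(\{j\})\ge0$. The number $\mu_i=\alpha_i-\sum_{j\ne i}w_{ij}$ is the value of $\partial_if$ at the set of all other moves, so $\mu_i\ge0$. Rearranging gives
$$f(S)=\sum_{i\in S}\mu_i+\sum_{\{i,j\}\cap S\ne\emptyset}w_{ij}.$$
Taking $S$ to be the set of all moves shows that these weights sum to 1.

Transfer each $\mu_i$ to some pair containing $i$. This produces a distribution $\lambda^\varepsilon$ on pairs such that $K_S(X)$ is at most the probability that the pair meets $S$, for all $X$ and $S$. By (3),
$$\langle K(X),U\rangle\le\sum_{i<j}\lambda^\varepsilon_{ij}\max(U_i,U_j)\qquad\text{for all }X,U.$$

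Lemma 2 now gives the theorem's inequality with $\lambda^\varepsilon$ in place of $\lambda$. Choose $\varepsilon_n\to0$ so that $\lambda^{\varepsilon_n}$ converges, and call the limit $\lambda$. Given $X$, $U$ and $\varepsilon$, any sufficiently large $n$ supplies the required perturbation. **QED.**

## B Remaining Proofs

**Proof of Coroll. 1:** If $x$ is a uniformly random permutation of $(1,\dots,m)$, then $\sum_{i<j}\lambda_{ij}\max(x_i,x_j)/m$ has mean $c_m$. Fix a permutation for which it is at most $c_m$. Apply Thm. 1 with $X=x$ and $U=N(x)=x/m$. For every $\delta>0$ this gives a $\delta$-perturbation $\eta$ with
$$\langle H(x+\eta),N(x)\rangle\le c_m+\delta. \tag{9}$$
For $\delta\le\varepsilon$ the problem $x+\eta$ is $\varepsilon$-clear, and (1) gives $I\le c_m+(m+1)\delta$. Letting $\delta\to0$ proves the upper bound.

For the lower bound, choose a uniform pair, draw once from each member, and take the larger, breaking ties evenly. This is a duel. Both draws are unperturbed with probability at least $1-2\varepsilon$. Now apply (1). **QED.**

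**Proof of Coroll. 2:** Fix $X$ and $\delta>0$. Choose $n$ so that the learner makes more than $n$ draws on $X$ with probability at most $\delta$. For any $\varepsilon$-perturbation $\eta$, coupling the draws shows that $H(X)$ and $H(X+\eta)$ are within $\delta+n\varepsilon$ in total variation. Apply Thm. 1, and let $\varepsilon\to0$ and then $\delta\to0$.

If $H$ is symmetric, the inequality holds for every relabeling of $\lambda$. It therefore holds for their average, which is uniform. Taking $U$ to be the indicator of a move gives $2/m$. Taking $U$ to be the vector of intelligences in any context without ties gives $c_m$. **QED.**

**Proof of Thm. 2:** We have seen that duels obey the premise. Conversely, let $H=E\,F$ have budget $k$ and obey it. By averaging, assume that $F$ is symmetric in the entries of each row.

*Step 1: $H$ is closed.* Suppose $X\sqsupseteq Y$. Choose $v$ with $v_i>v_j$ whenever $i\succ j$. Put $\xi_i=v_i\beta_i$, where the $\beta_i$ are independent Bernoulli variables of mean $\delta$.

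For $i\succ j$, the variable $\xi_j-\xi_i$ has the distribution of $v_j\beta_i-v_i\beta_j$. This falls short of $\xi_i-\xi_j$ by $(v_i-v_j)(\beta_i+\beta_j)$, which is nonnegative and has positive mean. Hence $X+\xi\sqsupset Y-\xi$. Apply the premise and let $\delta\to0$. Since the budget is finite, $H(X+\xi)\to H(X)$ and $H(Y-\xi)\to H(Y)$.

*Step 2: two identities.* Let $J=(J_1,\dots,J_m)$ range over lists of nonempty subsets of $\{1,\dots,k\}$. For an array $z$, let $\Phi^J(z)$ be the value of $H$ on the problem whose $i$th distribution is the empirical distribution of the entries of row $i$ indexed by $J_i$. Inclusion–exclusion over the entries sampled in each row gives
$$F=\sum_J\kappa_J\Phi^J,\qquad \kappa_J=\prod_i\frac{(-1)^{k-|J_i|}\,|J_i|^k}{k!}. \tag{10}$$
The same formula shows that a row-symmetric function with expectation zero on every problem is identically zero.

Apply Lemma 1(b) with $\xi_i=t\beta_i$, and differentiate in $\delta$ at 0. By the preceding remark,
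$$\sum_bF(z+te_b)=\sum_bF(z-te_b)\qquad\text{for all }z,t. \tag{11}$$
Here $b$ ranges over the $mk$ positions in the array, and $e_b$ is the corresponding unit vector.

*Step 3: mixed differences vanish.* Call a family $(\Phi^J)$ of maps from arrays to probability vectors **admissible** if two conditions hold:

- each $\Phi^J_l$ is nonincreasing in every entry outside row $l$;
- the function $F$ defined from the family by (10) satisfies (11).

Our family is admissible by Lemma 1(a) and Step 2.

Fix positions $a,c$ in different rows, a third row $j$, and two step sizes. Let $\Delta_a,\Delta_c$ be the corresponding finite differences. We claim that $g=\Delta_a\Delta_cF_j$ vanishes for every admissible family.

Let $\mathfrak M$ be a translation-invariant mean on the bounded functions of $t\in\mathbb R$. This is a positive, normalized, translation-invariant linear functional, and one exists on every abelian group [4]. For a vector $v$, define
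$$(P_v\Phi)(z)=\mathfrak M_t\,\Phi(z+tv).$$
This operation preserves admissibility and makes the family constant along $v$. It preserves constancy along other directions, and it sends $g$ to $P_vg$.

Suppose the claim fails. Among the admissible families with $g\not\equiv0$, choose one that is constant along as many as possible of the finitely many vectors $e_b\pm e_{b'}$. Let $V$ be the set of those vectors along which it is constant, and note that $0\in V$. For $v\in V$ we have $P_vg=g$. For the other vectors in the list, maximality gives $P_vg=0$.

The function $g$ satisfies (11). Substitute $z+te_a$ for $z$ there, and apply $\mathfrak M$. The result is
$$\#\{b:e_a+e_b\in V\}\cdot g=\#\{b:e_a-e_b\in V\}\cdot g.$$
The count on the right includes $b=a$. Hence $e_a+e_b\in V$ for some $b$. In the same way, $e_c+e_{b'}\in V$ for some $b'$.

If row $l$ contains neither $a$ nor $b$, then for $h\ge0$,
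$$\Phi^J_l(z)\ge\Phi^J_l(z+he_a)\ge\Phi^J_l(z+he_a+he_b)=\Phi^J_l(z).$$
So $\Phi^J_l$ does not depend on $z_a$. Since $g\not\equiv0$, it follows that $b$ lies in row $j$. Likewise $b'$ lies in row $j$.

Every row $l\ne j$ therefore misses $b$, $b'$, and at least one of $a,c$. So $\Delta_a\Delta_c\Phi^J_l=0$ for all $l\ne j$. The coordinates of $\Phi^J$ sum to 1, so the same holds for $l=j$. This gives $g\equiv0$, a contradiction, and the claim follows.

*Step 4: the form of $H$.* Telescope the claim over the entries of two rows and take expectations. This shows that, for fixed $X_i$, the probability $H_i$ is a sum of functions of the individual $X_j$, $j\ne i$.

Let $\mu_i$ be the infimum of $H_i$ over the distributions of all the other moves. It is nondecreasing in $X_i$ and unchanged by shifts, so it is constant, by (C) applied to $-\mu_i$. Let $H^{ij}$ be the closed partial rule obtained from Lemma 3 by removing every move except $i$ and $j$, with $p=1$. Its $i$th coordinate is the infimum of $H_i$ over the removed moves. Additivity gives
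$$H_i=\mu_i+\sum_{j\ne i}E_{ij},\qquad E_{ij}=H_i^{ij}-\mu_i\ge0.$$

Since $H^{ij}$ is closed, $E_{ij}$ is a nondecreasing function of the distribution of $X_i-X_j$. Since $H^{ij}$ has constant sum, $E_{ij}+E_{ji}$ is constant. Absorb each $\mu_i$ into one of the $E_{ij}$. Then set $\lambda_{ij}=E_{ij}+E_{ji}$ and $D_{ij}=E_{ij}/\lambda_{ij}$, with $D_{ij}=1/2$ if $\lambda_{ij}=0$. This expresses $H$ as a duel. **QED.**

**Proof of Coroll. 3:** Otherwise, for each large $n$ there is a counterexample $H^n$ with $\gamma=1/n$. For any problem $X$, the problem $\frac12+X/n$ has values in $[0,1]$ once $n$ is large. Define $H(X)$ as the limit of $H^n(\frac12+X/n)$ along a nonprincipal ultrafilter. Then $H$ obeys the first premise exactly.

Take $x$ and $\eta$ from (9), with $\delta=\varepsilon/(m+2)$. For some large $n$,
$$\bigl\langle H^n\bigl(\tfrac12+(x+\eta)/n\bigr),N(x)\bigr\rangle\le c_m+2\delta.$$
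By (1), $H^n$ has expected intelligence at most $c_m+\varepsilon$ on this problem, a contradiction. **QED.**

**Proof of Thm. 3:** Use $k$ independent copies of the coupling. The sample averages then satisfy (4).

For finite $\beta$, realize the Boltzmann choice by adding independent standard Gumbel variables to the scores $\beta\bar X_i$ and taking the largest. Use the same variables for $Y$. For $\beta=\infty$, use the same uniformly random tie-breaking order in both problems.

If $i$ wins under $Y$, then by (4) no $j\prec i$ can beat it under $X$. So the winner under $X$ is $i$ or a move ranked above it. **QED.**
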